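# A Sharp Dirichlet Test for the Existence of an Almost Strongly Optimal Solution in Two-Frequency Control Problems with Bounded Transfer Cost

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider autonomous control systems that satisfy the usual compactness and convexity assumptions and in which a change of the initial state can be made up for at a bounded cost. The integrand is $w(t)g(\omega t,x,u)$, where $\omega=2\pi(1,\alpha)$ with $\alpha$ irrational and $w$ is a convex discount factor tending to zero. The function $g$ is bounded, is periodic and semiconcave in its two phases, and has zero optimal average. We prove that all such problems have an optimal solution with a finite improper integral if and only if
$$\int_3^\infty\frac{w(t)}{t\log t}\,dt<\infty\qquad\text{and}\qquad\sum_n\frac1{q_n^2}\int_0^{q_{n+1}}w(t)\,dt<\infty,$$
where $q_n$ are the denominators of the convergents of $\alpha$. Necessity is shown by $C^\infty$ examples with at most five state variables. For almost every $\alpha$ the second condition is automatic and the undiscounted finite-horizon values are $O(\log\log T)$. This order is attained by data of any finite smoothness.

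**Keywords** Infinite-horizon optimal control · Existence of an optimal solution · Improper integral · Quasi-periodic cost · Continued fractions

## 1 Introduction

The subject of this paper is an infinite-horizon optimal control problem whose cost is a limit of integrals. Bogusz [1] called the solutions of such a problem almost strongly optimal. She motivated the notion by the function $\sin t/t$, whose integral converges by Dirichlet's test but not absolutely. The counterpart of this function in control is a bounded oscillating cost $g$ multiplied by a slowly decreasing discount factor $w$.

The existence theorems of [1] require a minorant of the integrand with a convergent integral. The minorant available for every bounded $g$ is $-\|g\|_\infty w$, and it requires $w$ to be summable. The same restriction arises when Balder's theorem [2] is applied to all bounded $g$. Dmitruk and Kuz'kina [3] and Besov [4] assume instead a uniform one-sided bound on the tails of the cost, and [4] contains an example with $w(t)=1/(1+t)$. These theorems do not say for which $w$ the tail bound holds and some pair has a finite cost.

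We determine how far the summability of $w$ can be relaxed for costs with two incommensurable frequencies, in the class of problems described in Sect. 2. For the Lebesgue integral it cannot be relaxed at all. For the improper integral it can be relaxed exactly to the two conditions displayed in the abstract. In this class a finite infimum of the improper cost is always attained, so the question is one of convergence.

The first condition does not come from small divisors alone. If $h$ is a $C^\infty$ function with zero mean on the torus and $\alpha$ is Diophantine, then $h(\omega t)$ has a bounded primitive, and Dirichlet's test applies to every $w$. Optimal costs of controllable autonomous problems likewise stay within a bounded distance of a linear function of time; see Leizarowitz [5]. We show that this fails with two frequencies, even for $C^\infty$ data and the golden ratio. The deviation can grow almost as fast as $\log\log T$, and no faster than this order.

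Rates for uncontrolled quasi-periodic averages go back to the Denjoy–Koksma inequality [6]; see [7] for recent results. For Hamilton–Jacobi equations that are almost periodic in the state, correctors may fail to exist [8], and convergence rates are given in [9, 10]. In those models distant states cannot in general be joined at a bounded cost. Our examples use two classical devices: Riesz products, as in Sidon's theorem [11], and rapidly improving resonances that produce a rough invariant object in a smooth flow, as in [12, 13].

Section 2 describes the model, and Sect. 3 collects facts on continued fractions and discount factors. In Sect. 4 we estimate finite-horizon values. Section 5 reduces existence to the convergence of one integral, and Sect. 6 constructs the examples. The existence criterion is proved in Sect. 7 and the sharpness of the rate $\log\log T$ in Sect. 8.

## 2 Motivation

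Consider the control system
$$\dot x(t)=f(x(t),u(t)),\quad u(t)\in U\ \text{ for a.e. }t\ge0,\qquad x(t)\in A\ \text{ for }t\geq 0,\qquad x(0)=x_0,\tag{P}$$
where $A\subset\mathbb R^d$ and $U\subset\mathbb R^{d'}$. A *process* is a pair $\gamma=(x,u)$, with $x$ locally absolutely continuous and $u$ measurable, that satisfies (P) except possibly for the initial condition.

Put $\mathbb T^2=\mathbb R^2/(2\pi\mathbb Z)^2$ and $\omega=2\pi(1,\alpha)$, where $\alpha\in\,]0,1[$ is irrational. A *discount factor* is a continuous convex function $w:[0,\infty[\,\to\,]0,\infty[$ that tends to zero. We write $W(T)=\int_0^Tw(t)\,dt$. The cost functionals are
$$J_{\int}(\gamma)=\int_0^\infty w(t)g(\omega t,\gamma(t))\,dt,\qquad J_{\lim}(\gamma)=\lim_{T\to\infty}\int_0^Tw(t)g(\omega t,\gamma(t))\,dt,$$
the first being a Lebesgue integral.

We follow the definitions of [1]. A process starting at $x_0$ is *admissible* for a functional if that functional is defined on it, possibly as $\pm\infty$. An admissible process whose cost is finite and minimal is a *classical optimal solution* in the case of $J_{\int}$, and an *almost strongly optimal solution* in the case of $J_{\lim}$.

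The undiscounted finite-horizon value is
$$V_T(\theta)=\inf_\gamma\int_0^Tg(\theta+\omega t,\gamma(t))\,dt,\qquad\theta\in\mathbb T^2,$$
where the infimum is over all processes. Assume that:

- **(A1)** $A$ is closed and $U$ is compact. The functions $f$ and $g$ are continuous, and they are bounded on $A\times U$ and $\mathbb T^2\times A\times U$, respectively. The sets $\{(\eta,f(x,u)):u\in U,\ \eta\ge g(\theta,x,u)\}$ are convex for $x\in A$. Some process starts at $x_0$.
- **(A2)** There is an $L\geq0$ such that $g(\theta+\eta,x,u)+g(\theta-\eta,x,u)-2g(\theta,x,u)\le L|\eta|^2$ for all $\theta,\eta\in\mathbb R^2$ and $(x,u)\in A\times U$.
- **(A3)** There is a $K\geq0$ such that, for any processes $\gamma_1,\gamma_2$, some process $\gamma$ has the same initial state as $\gamma_1$ and satisfies
$$\int_0^\infty|g(\theta+\omega t,\gamma(t))-g(\theta+\omega t,\gamma_2(t))|\,dt\le K\quad\text{for all }\theta.$$
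- **(A4)** $V_T(0)/T\to0$ as $T\to\infty$.

We write $\|g\|$ for the supremum of $|g|$ on $\mathbb T^2\times A\times U$. Assumption (A2) holds if the second derivatives of $g$ in $\theta$ are bounded. Assumption (A3) holds if any two states can be joined within $A$ in a fixed time. It also holds for the system $\dot x=ax+bu$, $a<0$, on an invariant compact interval, if $g$ is Lipschitz in $x$. Assumption (A4) is a normalization. It is achieved by subtracting a constant from $g$, and it is necessary when $w$ is not summable (Remark 5.1).

## 3 Continued Fractions and Discount Factors

Let $p_n/q_n$, $n\ge0$, be the convergents of $\alpha$, and put $\kappa_n=(-p_n,q_n)$. It is well known [14] that
$$q_{n+2}\ge2q_n,\qquad|\kappa_n|\le2q_n,\qquad\frac{\pi}{q_{n+1}}<|\kappa_n\cdot\omega|<\frac{2\pi}{q_{n+1}}.\tag{1}$$
Our two conditions are
$$\int_3^\infty\frac{w(t)}{t\log t}\,dt<\infty\tag{C1}$$
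and
$$\sum_{n\ge0}\beta_n<\infty,\qquad\text{where }\beta_n=\frac{W(q_{n+1})}{q_n^2}.\tag{C2}$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 3.1** *For any $\theta,\theta^*\in\mathbb T^2$ and any $n$, there is an $S\in[0,q_n]$ with $\operatorname{dist}(\theta+\omega S,\theta^*)\le3\pi/q_n$.*

*Proof* Choose $S_0\in[0,1[$ so that the first coordinates agree, and consider $S=S_0+j$ for integers $0\le j<q_n$. The number $j\alpha$ is within $1/q_n$ of $jp_n/q_n$. Modulo 1, the latter numbers run through all multiples of $1/q_n$. □

**Lemma 3.2** *For $\xi\ne0$ the limit $\widehat w(\xi)=\lim_{T\to\infty}\int_0^Tw(t)e^{i\xi t}dt$ exists, and*
$$cW(1/|\xi|)\le|\widehat w(\xi)|\le2W(1/|\xi|).$$

*Proof* We may take $\xi>0$. Integration by parts gives
$$\widehat w(\xi)=\int_0^\infty|w'(t)|\frac{e^{i\xi t}-1}{i\xi}\,dt,\qquad W(1/\xi)=\int_0^\infty|w'(t)|\min\{t,1/\xi\}\,dt.$$
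This proves the upper bound. By convexity, $|w'(t)|=\mu(]t,\infty[)$ a.e. for a nonnegative measure $\mu$. Fubini's theorem yields
$$\operatorname{Re}\widehat w(\xi)+\operatorname{Im}\widehat w(\xi)=\xi^{-2}\int(1-\cos r\xi+r\xi-\sin r\xi)\,d\mu(r),$$
$$W(1/\xi)\le\xi^{-2}\int\min\{(r\xi)^2,r\xi\}\,d\mu(r).$$
It remains to note that $1-\cos s+s-\sin s\ge c\min\{s^2,s\}$ for $s>0$. □

**Lemma 3.3** *Let $h$ be continuous on $\mathbb T^2$ and put $I_T(\theta)=\int_0^Tw(t)h(\theta+\omega t)\,dt$. If $\sup_T|I_T(\theta)|<\infty$ for every $\theta$, then $\sup_{T,\theta}|I_T(\theta)|<\infty$.*

*Proof* By Baire's theorem, the functions $I_T$ are uniformly bounded on some nonempty open set $O$. By Lemma 3.1, there is an $S$ such that every $\theta$ satisfies $\theta+\omega s\in O$ for some $s\in[0,S]$. Moreover,
$$|I_{T+s}(\theta)-I_T(\theta+\omega s)|\le\|h\|_\infty\Big(W(s)+\int_s^\infty(w(t-s)-w(t))\,dt\Big)=2\|h\|_\infty W(s).$$
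Horizons not exceeding $S$ contribute at most $\|h\|_\infty W(S)$. □

## 4 Growth of the Finite-Horizon Values

In this section and the next, (A1)–(A3) are assumed. Put
$$D(T)=\sup_{0\le S\le T}\big(\sup_\theta V_S(\theta)-\inf_\theta V_S(\theta)\big).$$

**Lemma 4.1** *For all $S,T\ge0$, all $\theta$ and all $n$,*
$$0\le V_{S+T}(\theta)-V_S(\theta)-V_T(\theta+\omega S)\le K,\tag{2}$$
$$D(T)\le D(q_n)+K+9\pi^2L\,T/q_n^2.\tag{3}$$

*Proof* A time shift of a process is a process, which gives the left inequality in (2). For the right one, take processes that are nearly optimal for $V_S(\theta)$ and $V_T(\theta+\omega S)$. By (A3), at an additional cost of at most $K$, the second may be assumed to start at the state reached by the first at time $S$. Now concatenate them.

By (A2), the function $V_T(\theta)-LT|\theta|^2/2$ on $\mathbb R^2$ is a finite-valued infimum of concave functions. Hence $V_T$ is continuous and
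$$V_T(\theta+\eta)+V_T(\theta-\eta)-2V_T(\theta)\le LT|\eta|^2.$$
At a minimum point $\theta^*$ of $V_T$, this gives $V_T(\theta^*+\eta)\le V_T(\theta^*)+LT|\eta|^2$.

Fix $\theta$ and choose $S\le q_n$ by Lemma 3.1. Applying (2) in both orders, we obtain
$$V_T(\theta)+V_S(\theta+\omega T)\le V_{S+T}(\theta)\le V_S(\theta)+V_T(\theta+\omega S)+K.$$
Therefore $V_T(\theta)-V_T(\theta^*)\le D(q_n)+K+9\pi^2LT/q_n^2$. The right-hand side is nondecreasing in $T$, so (3) follows. □

**Theorem 4.1** *The limit $\bar g=\lim_{T\to\infty}V_T(\theta)/T$ exists and does not depend on $\theta$. For $T\ge3$,*
$$\sup_\theta|V_T(\theta)-\bar gT|\le C\Big(1+\log\log T+\sum_{n\geq0}\frac{\min\{T,q_{n+1}\}}{q_n^2}\Big).\tag{4}$$

*Proof* Let $m(T)$ be the mean of $V_T$ over $\mathbb T^2$. It is continuous, and (2) gives $0\le m(S+T)-m(S)-m(T)\le K$. By Fekete's lemma, $\bar g=\lim m(T)/T$ exists and $m(T)\le\bar gT\le m(T)+K$. Thus
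$$|V_T(\theta)-\bar gT|\le D(T)+K.$$
Since $n$ in (3) is arbitrary, $D(T)=o(T)$. This proves the first assertion.

Let $T\ge3$, and let $n$ be the largest index with $q_n\le\sqrt T$. If $q_{n+1}\ge T$, apply (3) with the index $n$. Otherwise apply it with the index $n+1$, noting that $T/q_{n+1}^2<1$, and then estimate $D(q_{n+1})$ by (3) with the index $n$. In both cases
$$D(T)\le D(q_n)+C+C\,\frac{\min\{T,q_{n+1}\}}{q_n^2}.$$
Repeat this step with $q_n$ in place of $T$ until the argument falls below 3. Each new argument is at most the square root of the previous one. Hence there are $O(1+\log\log T)$ steps, and no index occurs twice. This proves (4). □

*Remark 4.1* If $g$ depends on $\theta$ only through $\theta_1$, the proof of (3) works with $\eta=0$ and $S\le1$. Then $D$ is bounded, which is the familiar periodic case.

## 5 Lower Closure and Convergence of the Cost

For a process $\gamma$, put $G_\gamma(t)=\int_0^tg(\omega s,\gamma(s))\,ds$. Put also $v(t)=V_t(0)$. These functions are Lipschitz with constant $\|g\|$. The next lemma is standard.

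**Lemma 5.1** *For any sequence of processes starting at $x_0$, there are a subsequence $\gamma_k$ and a process $\gamma$ starting at $x_0$ such that $G_\gamma(t)\le\lim_kG_{\gamma_k}(t)$ for all $t$.*

*Proof* By the Arzelà–Ascoli theorem, a subsequence of $(G_{\gamma_k},x_k)$ converges locally uniformly to some $(G,x)$. These pairs solve the differential inclusion with right-hand side
$$\{(\eta,f(x,u)):u\in U,\ g(\omega t,x,u)\le\eta\le\|g\|\},\qquad x\in A.$$
This multifunction is bounded, has convex values, and has a closed graph. For such inclusions, locally uniform limits of solutions are solutions [15]. Filippov's selection lemma [16] now gives a measurable $u$ with values in $U$ such that $\dot x=f(x,u)$ and $g(\omega t,x,u)\le\dot G$ a.e. □

**Theorem 5.1** *The following statements are equivalent:*

1. *an almost strongly optimal solution exists;*
2. *the infimum of $J_{\lim}$ over the admissible processes is finite;*
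3. *$\int_0^Tw(t)\dot v(t)\,dt$ has a finite limit as $T\to\infty$.*

*Proof* Put $E_\gamma=G_\gamma-v\ge0$. For $t\ge T$, we have $G_\gamma(t)-G_\gamma(T)\ge V_{t-T}(\omega T)$, so (2) gives
$$E_\gamma(t)\ge E_\gamma(T)-K.\tag{5}$$
Define $\Phi(\gamma)=\int_0^\infty E_\gamma|w'|\,dt\in[0,\infty]$. We claim that
$$\int_0^Tw\dot G_\gamma\,dt-\int_0^Tw\dot v\,dt=w(T)E_\gamma(T)+\int_0^TE_\gamma|w'|\,dt\longrightarrow\Phi(\gamma).\tag{6}$$
This is clear if $\Phi(\gamma)=\infty$. Otherwise (5) gives $w(T)E_\gamma(T)\le Kw(T)+\int_T^\infty E_\gamma|w'|\,dt\to0$.

By (A3), there are processes $\gamma_k$ starting at $x_0$ with $E_{\gamma_k}(k)\le K+1$. By (5), $E_{\gamma_k}\le2K+1$ on $[0,k]$. Lemma 5.1 then gives a process $\bar\gamma$ starting at $x_0$ with $E_{\bar\gamma}\le2K+1$ everywhere, so $\Phi(\bar\gamma)<\infty$. By Lemma 5.1 and Fatou's lemma, $\Phi$ attains a finite minimum over the processes starting at $x_0$. In view of (6), statement 3 implies statement 1, which implies statement 2.

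If statement 2 holds, some process has a finite cost. By (6), $\int_0^Tw\dot v\,dt$ has a limit in $[-\infty,\infty[$. This limit is finite, since otherwise $J_{\lim}(\bar\gamma)=-\infty$. □

*Remark 5.1* If $w$ is not summable, integration by parts gives $\int_0^Tw\dot v\,dt=(\bar g+o(1))W(T)$. Thus (A4) is then necessary for existence. Once statement 3 is known, attainment can also be deduced from [3, 4]. Our task is to decide when statement 3 holds.

## 6 Two Families of Examples

### 6.1 Case of a State-Independent Cost

**Theorem 6.1** *If (C2) fails, then some problem satisfying (A1)–(A4) has no almost strongly optimal solution. One can take $d=d'=1$, $U=[-1,1]$, and $f,g$ of class $C^\infty$ and affine in $u$.*

*Proof* Let $\nu$ be a unit vector orthogonal to $\omega$. Let $\chi_0\ge0$ be a $C^\infty$ function supported in the unit disc, with $\chi_0(0)>0$. Extend $\psi(\theta)=\chi_0(\theta)\,\nu\cdot\theta$ periodically from $[-\pi,\pi]^2$. Let $a$ be the mean of $|\psi|$, and put $h=a-|\psi|$. For $\theta_0\in\mathbb T^2$, consider
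$$\dot x=-x+u,\qquad A=U=[-1,1],\qquad x_0=0,\qquad g(\theta,x,u)=a+u\,\psi(\theta_0+\theta).$$
Assumptions (A1)–(A3) hold with $K=0$, and $v(T)=\int_0^Th(\theta_0+\omega t)\,dt$. Since $h$ has zero mean, (A4) holds too.

Suppose that each of these problems has an almost strongly optimal solution. We shall derive (C2). By Theorem 5.1 and Lemma 3.3, there is a $C_1$ such that $|I_T(\theta)|\le C_1$ for all $T$ and $\theta$.

*Step 1. Fourier coefficients.* The distributional Laplacian of $|\psi|$ is the sum of a bounded function and the measure $2\chi_0\sigma$, where $\sigma$ is arc length on the line $\mathbb R\omega$. By the Riemann–Lebesgue lemma,
$$|k|^2\widehat h(k)=\frac2{(2\pi)^2}\int_{\mathbb R\omega}\chi_0(\theta)e^{-ik\cdot\theta}d\sigma(\theta)+o(1)\qquad\text{as }|k|\to\infty.$$
Thus $|k|^2\widehat h(k)$ is bounded. Along $k=\kappa_n$ it has a positive limit, because $\kappa_n\cdot\omega\to0$.

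For $k\neq0$, the $k$th Fourier coefficient of $I_T$ tends to $F(k)=\widehat h(k)\widehat w(k\cdot\omega)$ as $T\to\infty$. By Lemma 3.2, (1), and the concavity of $W$, there is an $n_*$ such that
$$|F(k)|\le C|k|^{-2}W(1/|k\cdot\omega|),\qquad|F(\kappa_n)|\ge c\beta_n\quad\text{for }n\ge n_*.\tag{7}$$

*Step 2. A Riesz product.* Fix $m\ge3$ and $n_0\ge n_*$, and put $n_j=n_0+2mj$. Define
$$R(\theta)=\prod_{j=0}^N\big(1+\cos(\kappa_{n_j}\cdot\theta+\arg F(\kappa_{n_j}))\big).$$
Expand $R$ into exponentials. Consider a term of frequency $k=\sum_{j=i}^l\sigma_j\kappa_{n_j}$, where $i<l$, $\sigma_j\in\{0,\pm1\}$ and $\sigma_i\sigma_l\ne0$. By (1), we have $q_{n_{j+1}}\ge2^mq_{n_j}$ and $|\kappa_{n_{j+1}}\cdot\omega|\le|\kappa_{n_j}\cdot\omega|/4$. Hence
$$|k|\ge q_{n_l}/2,\qquad|k\cdot\omega|\ge1/q_{n_i+1},\qquad|F(k)|\le C4^{-m(l-i)}\beta_{n_i}.$$
In particular, the nonnegative function $R$ has mean 1. For fixed $i<l$, the moduli of the coefficients of these terms add up to $2^{l-i-1}$.

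The mean of $I_TR$ is at most $C_1$. Let $T\to\infty$. The two terms of frequencies $\pm\kappa_{n_j}$ contribute $|F(\kappa_{n_j})|$, so (7) gives
$$C_1\ge\Big(c-C\sum_{r\ge1}2^{r-1}4^{-mr}\Big)\sum_{j=0}^N\beta_{n_j}.$$
Here $c$ and $C$ do not depend on $m$, $n_0$ or $N$. Fix $m$ so large that the bracket is positive. Letting $N\to\infty$ and adding over $2m$ consecutive values of $n_0$, we obtain (C2). □

### 6.2 Case of a Forced Oscillator

The next system has an internal clock $y$ that drives an oscillator $\zeta$. The controller may reset both, but pays a fixed price for doing so. The cost contains oscillations on infinitely many time scales. They accumulate along one trajectory, while a reset can take advantage of only a bounded number of them.

**Theorem 6.2** *Let $k_j\in\mathbb Z^2\setminus\{0\}$ and $T_j=1/|k_j\cdot\omega|$ satisfy*
$$T_1\ge2,\qquad T_{j+1}\ge T_j^2,\qquad|k_j|\le4\pi T_j\qquad(j\ge1).\tag{8}$$
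*Put $\Gamma(t)=\sum_{j\ge1}(\cos(t/T_j)-1)$. Then there is a problem satisfying (A1)–(A4), with $d=5$, $U$ convex, $f$ affine in $u$ and $g$ independent of $u$, such that*
$$\sup_{t\ge0}|V_t(0)-\Gamma(t)|<\infty.\tag{9}$$
*The function $g$ is a trigonometric polynomial of degree one in $\theta$. If $s\in\mathbb N$ and $T_{j+1}\ge T_j^{2s+1}$ for all large $j$, then $f$ and $g$ are of class $C^s$.*

*Proof* *Step 1. The data.* Put
$$m_0=0,\qquad m_j=k_1+\dots+k_j,\qquad\lambda=\sum_{j\ge1}k_j\cdot\omega,\qquad\varepsilon_j=2^{-j^2}.$$
By (8), $|m_j|\le8\pi T_j$ and $|\lambda-m_{j-1}\cdot\omega|\le2/T_j$. For $y\in\mathbb R^2$, define
$$Z(y)=\sum_{j\ge1}\varepsilon_je^{im_j\cdot y},\qquad b(y)=\sum_{j\ge1}i\varepsilon_j(m_j\cdot\omega-\lambda)e^{im_j\cdot y}.$$
Then $|Z|<1$. Let $X$ be the vector field on $\mathbb R^2\times\mathbb C$ given by
$$\dot y=\omega,\qquad\dot\zeta=i\lambda\zeta+b(y).$$
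Termwise differentiation gives $\frac d{dt}(\zeta-Z(y))=i\lambda(\zeta-Z(y))$ along its trajectories. Hence $|\zeta-Z(y)|$ is constant along them.

Introduce the smooth functions
$$\xi_j(y,\zeta)=\varepsilon_j^{-1}e^{-im_{j-1}\cdot y}\Big(\zeta-\sum_{1\le l<j}\varepsilon_le^{im_l\cdot y}\Big).$$
Since $\sum_{l>j}\varepsilon_l/\varepsilon_j\le4^{-j}$, we have
$$\big|\xi_j-e^{ik_j\cdot y}-\varepsilon_j^{-1}e^{-im_{j-1}\cdot y}(\zeta-Z(y))\big|\le4^{-j}.\tag{10}$$
The derivative of $\xi_j$ along $X$ is
$$X\xi_j=i(\lambda-m_{j-1}\cdot\omega)\xi_j+r_j,\qquad r_j=\sum_{l\ge j}i\frac{\varepsilon_l}{\varepsilon_j}(m_l\cdot\omega-\lambda)e^{i(m_l-m_{j-1})\cdot y},\tag{11}$$
and $|r_j|\le4/T_{j+1}$.

Fix a $C^\infty$ function $\chi:\mathbb C\to[0,1]$ equal to 0 for $|\xi|\le2$ and to 1 for $|\xi|\ge3$. Put $B(\xi)=(1-\chi(\xi))\operatorname{Re}\xi$ and $B_j=B\circ\xi_j$. By (11),
$$|B_j|\le3,\qquad|XB_j|\le C/T_j.\tag{12}$$
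Consequently, the functions
$$H=\sum_{j\geq1}XB_j,\qquad\Pi=2-\cos(\theta_1-y_1)-\cos(\theta_2-y_2)+\sum_{j\geq1}\frac{\chi(\xi_j)}{T_j}$$
are bounded and continuous, and $\Pi\ge0$.

Let $\varphi:\mathbb R\to[0,1]$ be a nondecreasing $C^\infty$ function with $\varphi(z)=0$ for $z\le1$ and $\varphi(2)=1$. The state is $x=(y,\zeta,z)$, and the problem is
$$\dot y=\omega+\varphi(z)u_1,\qquad\dot\zeta=i\lambda\zeta+b(y)+\varphi(z)u_2,\qquad\dot z=u_3,$$
$$A=\mathbb R^2\times\{|\zeta|\le1\}\times[0,2],\qquad x_0=(0,Z(0),0),$$
$$g=H(y,\zeta)+M\,\Pi(\theta,y,\zeta)+Nz.$$
The controls $u_1\in\mathbb R^2$, $u_2\in\mathbb C$ and $u_3\in\mathbb R$ satisfy $|u_1|,|u_2|\le2\pi+|\omega|+|\lambda|+\|b\|_\infty$ and $|u_3|\le1$. The positive constants $M$ and $N$ are chosen in Steps 3 and 4.

*Step 2. Smoothness and (A1)–(A3).* Suppose that $T_{j+1}\ge T_j^{2s+1}$ for large $j$. Then $b\in C^s$, and
$$\|r_j\|_{C^s}\le C\sum_{l\ge j}T_l^s/T_{l+1}\le C/T_j.$$
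By (8), $\varepsilon_j^{-1}\le T_{j-1}$ for large $j$. On the set $\{|\xi_j|\le3\}$ the variable $\zeta$ is bounded uniformly in $j$, so the derivatives of $\xi_j$ of order $l\ge1$ are $O(T_{j-1}^{2l})$ there. Outside this set, $XB_j$ and $\chi(\xi_j)$ are constant. The chain rule and (11) give, for large $j$,
$$\|XB_j\|_{C^s}+\|\chi(\xi_j)/T_j\|_{C^s}\le CT_{j-1}^{2s}/T_j\le C/T_{j-1}.$$
Thus $f,g\in C^s$.

The control $u=0$ gives the process $\gamma_0$ with trajectory $(\omega t,Z(\omega t),0)$, which starts at $x_0$. The rest of (A1) is immediate, and (A2) holds with $L=M$.

To check (A3), observe that a motion of $(y,\zeta)$ remains feasible when $z$ is replaced by a larger feasible function. Indeed, it suffices to multiply $u_1$ and $u_2$ by a factor in $[0,1]$. Let $\gamma_1,\gamma_2$ be processes with last state components $z_1,z_2$. Define $\gamma$ as follows.

- On $[0,2]$, follow the motion of $(y,\zeta)$ in $\gamma_1$, with $z=\min\{2,z_1(0)+t\}$.
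- On $[2,3]$, keep $z=2$ and move $(y,\zeta)$ at constant velocity to its position in $\gamma_2$ at time 3, with $y$ replaced by its nearest translate under $(2\pi\mathbb Z)^2$.
- For $t\ge3$, follow that translate of $\gamma_2$, with $z=\max\{z_2(t),5-t\}$.

The data are periodic in $y$, so the running costs of $\gamma$ and $\gamma_2$ agree for $t\ge5$. Hence (A3) holds with $K=10\|g\|$.

*Step 3. Free motion.* We claim that there are $M$ and $C_0$ such that
$$\int_{t_0}^{t_1}\big(H(y,\zeta)+M\,\Pi(\omega t,y,\zeta)-\dot\Gamma(t)\big)\,dt\ge-C_0\tag{13}$$
along every trajectory of $X$ and for all $t_0\le t_1$.

Along such a trajectory, the numbers $\rho=|\zeta-Z(y)|$ and $\delta=\operatorname{dist}(y-\omega t,(2\pi\mathbb Z)^2)$ are constant. Put $e_j(t)=B_j(y(t),\zeta(t))-\cos(t/T_j)$. Then
$$\int_{t_0}^{t_1}(H-\dot\Gamma)\,dt=\sum_{j\geq1}\big(e_j(t_1)-e_j(t_0)\big).\tag{14}$$
The function $B$ is Lipschitz, and $B(e^{ik_j\cdot\omega t})=\cos(t/T_j)$. Therefore (8), (10) and (12) give
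$$|e_j|\le C(4^{-j}+\rho/\varepsilon_j+\delta T_j),\qquad|e_j|\le4,\qquad|\dot e_j|\le C/T_j.\tag{15}$$
If $\rho=\delta=0$, the sum in (14) is bounded and (13) follows.

Otherwise, let $j_0$ be the first index for which $\rho\ge5\varepsilon_{j_0}$ or $\delta T_{j_0}\ge1$. Use the three bounds in (15) for $j<j_0$, $j=j_0$ and $j>j_0$, respectively. Both $1/\varepsilon_j$ and $T_j$ at least double at each step, so $\sum_{j<j_0}(\rho/\varepsilon_j+\delta T_j)\le12$. We obtain
$$\int_{t_0}^{t_1}(H-\dot\Gamma)\,dt\ge-C_0-C_2\frac{t_1-t_0}{T_{j_0+1}},\tag{16}$$
where $C_0$ and $C_2$ do not depend on the trajectory.

If $\rho\ge5\varepsilon_{j_0}$, then (10) gives $|\xi_{j_0}|\ge3$ at all times, and so $\Pi\ge1/T_{j_0}$. If $\delta T_{j_0}\ge1$, then
$$\Pi\ge\frac{2\delta^2}{\pi^2}\ge\frac2{\pi^2T_{j_0}^2}.$$
In both cases $\Pi\ge2/(\pi^2T_{j_0+1})$. Thus (16) implies (13) with $M=\pi^2C_2/2$.

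*Step 4. Arbitrary processes.* Put $N=2(C_0+\|H\|_\infty+1)$, and note that $|\dot\Gamma|\le1$. Take any process and any $T>0$. Divide $[0,T]$ into unit intervals and a remainder of length less than 1. Call a unit interval *active* if $z>1$ somewhere on it.

Since $|\dot z|\le1$, the integral of $z$ over an active interval is at least $1/2$. Such an interval therefore contributes at least $C_0$ to $\int(g-\dot\Gamma)\,dt$. On a maximal run of inactive unit intervals, $(y,\zeta)$ follows $X$, so by (13) the run contributes at least $-C_0$. The number of runs exceeds the number of active intervals by at most one. Including the remainder, we get
$$V_T(0)\ge\Gamma(T)-C_0-\|H\|_\infty-1.$$

Along $\gamma_0$ we have $\rho=\delta=z=0$, and $\Pi=0$ by (10). Hence $G_{\gamma_0}-\Gamma$ is bounded, by (14) and (15). This proves (9). Finally,
$$|\Gamma(T)|/T\le\sum_j\min\{2/T,1/T_j\}\to0,$$
so (A4) holds. □

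We shall choose the vectors $k_j$ in the following way. Put $Y_i=[\exp(2^i),\exp(2^{i+1})[$. If $Y_i$ contains a denominator of a convergent of $\alpha$, let $Q_i$ be the smallest one. Given indices $i_1<i_2<\cdots$ for which $Q_{i_j}$ is defined, write $Q_{i_j}=q_{n+1}$ and put $k_j=\kappa_n$. By (1),
$$\frac{Q_{i_j}}{2\pi}<T_j<\frac{Q_{i_j}}\pi,\qquad|k_j|\le4\pi T_j,\qquad\frac{\log T_{j+1}}{\log T_j}\ge2^{\,i_{j+1}-i_j-2},\tag{17}$$
provided that $i_1\ge2$. Thus (8) holds if all the gaps $i_{j+1}-i_j$ are at least 3. If the gaps also tend to infinity, the problem in Theorem 6.2 has $C^\infty$ data.

## 7 Existence of an Optimal Solution

This section contains the main result. The number $\alpha$ and the discount factor $w$ are fixed.

### 7.1 Existence of a Classical Optimal Solution

**Theorem 7.1** *Every problem satisfying (A1)–(A4) has a classical optimal solution if and only if $w$ is summable.*

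*Proof* If $w$ is summable, the two functionals coincide and Theorem 5.1 applies. This is also a case of [1, Theorem 7.6]. If $w$ is not summable, take $f=0$ and $g=\sin\theta_1$. The positive and negative parts of $w(t)\sin2\pi t$ both have infinite integrals, so no process is admissible. □

### 7.2 Existence of an Almost Strongly Optimal Solution

**Theorem 7.2** *The following statements are equivalent:*

1. *conditions (C1) and (C2) hold;*
2. *every problem satisfying (A1)–(A4) has an almost strongly optimal solution;*
3. *every problem satisfying (A1)–(A4), with $d\le5$, $U$ convex, and $f,g$ of class $C^\infty$ and affine in $u$, has an almost strongly optimal solution.*

*Proof* *Step 1. Sufficiency.* Assume (C1) and (C2), and put
$$\ell(t)=\frac{\mathbf 1_{[3,\infty[}(t)}{t\log t}+\sum_{n\geq0}\frac{\mathbf 1_{[0,q_{n+1}]}(t)}{q_n^2},\qquad\Psi(T)=1+\int_0^T\ell(t)\,dt.$$
By Theorem 4.1 and (A4), $|v|\le C\Psi$. By Tonelli's theorem,
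$$\int_0^\infty\Psi|w'|\,dt=w(0)+\int_0^\infty\ell w\,dt<\infty.$$
Since $\Psi$ is nondecreasing, $w(T)\Psi(T)\le\int_T^\infty\Psi|w'|\,dt\to0$. Hence
$$\int_0^Tw\dot v\,dt=w(T)v(T)+\int_0^Tv|w'|\,dt\tag{18}$$
has a finite limit. Theorem 5.1 gives statement 2, which implies statement 3.

*Step 2. Choice of the time scales.* Assume statement 3. Then (C2) holds by Theorem 6.1. Suppose that (C1) fails.

For $t\ge3$ in $[q_n^2,q_{n+1}]$, we have $1/(t\log t)\le q_n^{-2}$. By (C2), the union of these intervals contributes a finite amount to the integral in (C1). The union of the intervals $[q_n,q_n^2]$ therefore contributes an infinite amount. Those with $q_n\in Y_i$ lie in $[Q_i,\exp(2^{i+2})]$, which contributes at most $w(Q_i)\log4$. Hence
$$\sum_iw(Q_i)=\infty,$$
where the sum is over those $i$ for which $Q_i$ is defined.

For every $m\ge3$, this series diverges along some residue class modulo $m$. Successively for $m=3,4,\dots$, select finitely many indices from such a class whose terms add up to at least 1. Take them all to be at least $m$, and to exceed the previously selected indices by at least $m$. We obtain a sequence $i_j$ whose gaps are at least 3 and tend to infinity, and for which $\sum_jw(Q_{i_j})=\infty$. By (17),
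$$\sum_jw(\pi T_j/2)=\infty.\tag{19}$$

*Step 3. Divergence.* Take the problem given by Theorem 6.2 for this sequence. It belongs to the class in statement 3. Since $|w'|$ is nonincreasing, pairing successive half-periods gives $\int_{\pi T_j/2}^\infty\cos(t/T_j)|w'(t)|\,dt\le0$. Therefore
$$\int_0^\infty(1-\cos(t/T_j))|w'(t)|\,dt\ge w(\pi T_j/2).$$
By (9), (18), (19) and the inequality $\Gamma\le0$,
$$\int_0^Tw\dot v\,dt\le Cw(0)+\int_0^T\Gamma|w'|\,dt\longrightarrow-\infty.$$
By Theorem 5.1, this problem has no almost strongly optimal solution. This contradicts statement 3. □

*Example 7.1* Suppose that
$$\sum_nq_{n+1}/q_n^2<\infty.\tag{20}$$
This holds whenever $q_{n+1}\le q_n^{3/2}$ for large $n$, hence for every quadratic irrational and for almost every $\alpha$ [14]. Condition (C2) is then automatic, and the criterion is (C1) alone. For
$$w(t)=(\log\log(t+16))^{-r},\qquad r>0,$$
all problems satisfying (A1)–(A4) have an almost strongly optimal solution exactly when $r>1$.

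*Example 7.2* For $w(t)=1/(1+t)$, condition (C1) holds, and the criterion is $\sum_nq_n^{-2}\log q_{n+1}<\infty$. It is satisfied by every Diophantine $\alpha$ and by some, but not all, Liouville numbers.

## 8 Sharpness of the Iterated Logarithm

**Theorem 8.1** *Let $\alpha$ satisfy (20).*

1. *Every problem satisfying (A1)–(A4) has $\sup_\theta|V_T(\theta)|=O(\log\log T)$.*
2. *For every $s\in\mathbb N$, there are such a problem with $C^s$ data and a constant $c>0$ for which $\min_{t\le T}V_t(0)\le-c\log\log T$ for all large $T$.*
3. *For every positive function $\Lambda(T)=o(\log\log T)$, there is such a problem with $C^\infty$ data for which $\min_{t\le T}V_t(0)\le-\Lambda(T)$ for all large $T$.*

*Proof* The first assertion follows from (4).

By (20), $q_{n+1}\le q_n^2$ for large $n$, so $Q_i$ is defined for every large $i$. We apply Theorem 6.2 with $i_1$ large. The mean of $1-\cos(t/T_j)$ over $[0,T]$ is at least $1/2$ when $T_j\le T/2$. By (9) and (17),
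$$\min_{t\le T}V_t(0)\le C-\tfrac12\#\{j:i_j<i\}\qquad\text{for }T\in Y_i.\tag{21}$$
On $Y_i$, the number $\log\log T$ is comparable with $i$. For the second assertion, take a constant gap $m\ge3$ with $2^{m-2}\ge2s+1$.

For the third, put
$$\eta_i=i^{-1/2}+\sup_{T\ge\exp(2^i)}\frac{\Lambda(T)}{\log\log T}.$$
For large $i$ this sequence is finite and decreases to zero. Let $i_{j+1}=i_j+\lceil\eta_{i_j}^{-1/2}\rceil$. The gaps tend to infinity, so the data are $C^\infty$. For large $i$, the cardinality in (21) is at least $ci\sqrt{\eta_i}$, whereas $1+\Lambda(T)=O(i\eta_i)$ on $Y_i$. The assertion follows. □

## 9 Concluding Remarks

For two-frequency problems satisfying (A1)–(A4), the passage from the Lebesgue integral to the improper integral replaces the summability of a convex discount factor by (C1) and (C2). Neither condition can be weakened, even for $C^\infty$ data. Condition (C2) is already forced by pointwise minimization over the control. Condition (C1) is forced by the dynamics of Sect. 6.2.

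The examples remain available when further frequencies are added, but we have not found the exact criterion in that case. We also do not know the least state dimension in which (C1) is needed, or whether it is needed when nearby states can always be joined at a small cost.
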